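# Dimensionality Reduction for KDE Cluster Trees and Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster tree of a Gaussian kernel density estimate (KDE) is a standard estimator in density-based clustering. Its statistical behavior is well understood, but known methods that provably compute it take time exponential in the dimension. We approximate the cluster tree of any Gaussian KDE on $n$ points in $\mathbb R^d$ to additive error $\epsilon$ in time $O(nd)+d\cdot(1/\epsilon)^{O(\log\log(1/\epsilon))}$. We prove unconditionally that this exponent is optimal up to a constant factor.

We also show that a random projection to $O(\log n\,\log(1/\rho))$ dimensions *exactly* preserves the homotopy type of every superlevel set above height $\rho$, once the sketched KDE is suitably corrected. This gives a quasi-polynomial algorithm for persistent homology in all degrees. Both algorithms build on a strategy from KDE mode finding: sketch the data, search the sketch, and return to high dimensions by mean-shift.

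## 1 Introduction

We study the problem of computing the clusters of a high dimensional Gaussian KDE, or more generally of a Gaussian mixture with a common covariance. After a linear change of coordinates, the input is a list of centers $m_1,\dots,m_n\in\mathbb R^d$ and positive weights $w_i$ summing to one. They define
$$f(x)=\sum_{i=1}^n w_i\,e^{-|x-m_i|^2/2}.$$
The kernel is scaled to have height one, so $1/n\le\max f\le 1$.

The *clusters* at level $\lambda$ are the connected components of $\{f\ge\lambda\}$. As $\lambda$ decreases they merge, forming the *cluster tree* (Hartigan, 1981). The tree is encoded by the *merge heights*
$$\mathrm{mh}_f(x,y)=\sup_{\text{paths }\pi\text{ from }x\text{ to }y}\ \min_t f(\pi(t)).$$
We measure error by the merge distortion of Eldridge et al. (2015), taken over all of $\mathbb R^d$.

**Definition 1.1.** An *$\epsilon$-approximate cluster tree* for $f$ consists of a finite rooted tree and a map $\ell$ from $\mathbb R^d$ to its leaves. The nodes have non-negative heights that do not increase toward the root. Writing $\mathrm{ht}(a,b)$ for the height of the last common ancestor of leaves $a,b$, we require
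$$\big|\,\mathrm{mh}_f(x,y)-\min\{f(x),\,f(y),\,\mathrm{ht}(\ell(x),\ell(y))\}\,\big|\le\epsilon\qquad\text{for all }x,y\in\mathbb R^d.$$

Loops and higher dimensional holes in the sets $\{f\ge\lambda\}$ are recorded by persistent homology, which we take over a fixed finite field. A barcode is *$\epsilon$-approximate* if its persistence module is $\epsilon$-interleaved with that of $f$.

### 1.1 Prior Work

The cluster tree of a uniformly consistent density estimate is itself consistent. The obstacle is computing it. Chaudhuri et al. (2014, §2.3) write: "imagine, for instance, how one might go about trying to find level sets of a mixture of Gaussians!" They turn to neighborhood graphs, which define different estimators. The guarantees known for the KDE tree itself are statistical (Rinaldo et al., 2012; Balakrishnan et al., 2013). Evaluating $f$ on a grid works, at a cost exponential in $d$.

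The same obstacle appears in topological data analysis. Phillips et al. (2015) replace the KDE by a power distance, which is accurate up to a constant factor. Boissonnat and Dutta (2023) note that it is not known how to compute persistent homology with Gaussian kernels in high dimensions, and they give dimensionality reduction for that proxy. Carlsson and Carlsson (2023) pose the topology of the sets $\{f\ge\lambda\}$ as their Problem 1. They construct a homotopy equivalent dual shape and a practical method that samples from it. Random projections are known to approximately preserve the persistent homology of distance functions (Sheehy, 2014; Lotz, 2019; Arya et al., 2021).

Our starting point is work on *mode finding* by Lee et al. (2021) and Luo, Musco and Widdershoven (2023). They apply a Johnson–Lindenstrauss (JL) projection, scaled so that distances do not shrink, and search the low dimensional space. They then lift the answer by a mean-shift step, which averages the original centers with weights computed in the sketch. Apart from the centers, the projection only has to behave well at one unknown point.

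That work does not consider connectivity. Moreover, its sketch dimension grows like $1/\epsilon^2$, so the search takes time exponential in $1/\epsilon^2$.

### 1.2 Our Results

We determine the complexity of the cluster tree problem up to the constant in the exponent. Throughout, $\epsilon<1/100$. We count operations on real numbers. Elementary functions and random variates have unit cost, and symmetric eigendecomposition has polynomial cost.

**Theorem 1.2.** *There is an algorithm that, for any $f$, returns an $\epsilon$-approximate cluster tree with probability at least $9/10$ in time*
$$O(nd)+d\cdot(1/\epsilon)^{O(\log\log(1/\epsilon))}.$$
*Each evaluation of $\ell$ takes time $d\cdot(1/\epsilon)^{O(\log\log(1/\epsilon))}$.*

No separation, genericity or intrinsic dimension assumption is made. Taking $\epsilon=1/\mathrm{poly}(n)$ gives all merge heights above $1/\mathrm{poly}(n)$ to relative error $1/\mathrm{poly}(n)$, in time $d\cdot n^{O(\log\log n)}$.

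**Theorem 1.3.** *There is an algorithm that, for any $f$, returns $\epsilon$-approximate barcodes in all degrees with probability at least $9/10$ in time $O(nd)+d\cdot2^{O(\log^3(1/\epsilon))}$.*

A product construction shows that Theorem 1.2 cannot be improved.

**Lemma 1.4.** *For every sufficiently small $\epsilon$ there is a KDE with $n=\lceil\epsilon^{-2}\rceil$ and $d=O(\log(1/\epsilon))$ for which every $\epsilon$-approximate cluster tree has at least $(1/\epsilon)^{(1/6-o(1))\log\log(1/\epsilon)}$ leaves.*

The main new observation is that the error of the sketch can be absorbed by the strong convexity of the entropy of the mean-shift weights. The sketch then needs only constant distortion, and the factor $1/\epsilon^2$ disappears from its dimension.

The supporting tools are classical. We use Gordon's theorem as in compressed sensing (Chandrasekaran et al., 2012), Lyapunov–Schmidt reduction, and a quantitative Sard lemma in the spirit of Yomdin (1983). Combining Taylor expansion with polynomial system solving follows Lee et al. (2021). Reading connectivity from saddle points is standard Morse theory, used for energy landscapes by Becker and Karplus (1997).

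**Paper Structure.** Section 2 fixes notation. Section 3 gives the exact dimensionality reduction behind Theorem 1.3. Section 4 recovers critical points from a smaller sketch, and Section 5 refines and connects them to prove Theorem 1.2. Section 6 proves Lemma 1.4. The remaining proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $s_{\min}$ for the least singular value, and a prime for a Jacobian. For a probability vector $q$ on the centers, let $\mu(q)=\mathbb E_q m$ and $\mathrm{Var}(q)=\mathbb E_q|m-\mu(q)|^2$. We use the Gibbs variational formula
$$\log\mathbb E_p e^{\varphi}=\max_q\,\{\mathbb E_q\varphi-\mathrm{KL}(q\|p)\}.\tag{1}$$

**Mean-shift.** Let $F=-\log f\ge0$. The mean-shift weights at $x$ are $p_{x,i}=w_ie^{-|x-m_i|^2/2}/f(x)$, and the mean-shift map is $T(x)=\mu(p_x)$. Differentiation gives
$$\nabla F(x)=x-T(x),\qquad \nabla^2F=I-T',\qquad T'(x)=\mathrm{Cov}(p_x)\succeq0.$$
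Since $\mathbb E_{p_x}e^{|m-x|^2/2}=1/f(x)$, Jensen's inequality gives, for $0\le t\le1$,
$$\mathbb E_{p_x}e^{t|m-x|^2/2}\le e^{tF(x)},\qquad \operatorname{tr}T'(x)\le\mathbb E_{p_x}|m-x|^2\le2F(x).\tag{2}$$

**Sampling.** The Gaussian kernel is an inner product of unit vectors in a Hilbert space. Computing the variance of a sample mean in that space gives a standard bound.

**Fact 2.1.** If $\hat f$ is the equal-weight KDE of $N$ independent samples from a distribution $\nu$, then $\mathbb E\sup_x|\hat f(x)-\mathbb E_{m\sim\nu}e^{-|x-m|^2/2}|\le N^{-1/2}$.

**Random Projections.** A *sketching matrix* $\Pi\in\mathbb R^{k\times d}$ has independent $N(0,4/k)$ entries. As in Luo et al. (2023), the scaling favors expansion. The Gaussian width of a set $U$ is $\omega(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$, where $g\sim N(0,I)$.

**Fact 2.2** (Gordon, 1988, with Gaussian concentration). Let $k\ge5$, and let $U$ be a set of unit vectors with $\omega(U)\le\sqrt k/8$. With probability at least $1-e^{-k/32}$, every $u\in U$ has $|\Pi u|\ge1$. For a fixed vector $u$, we have $|\Pi u|\le3|u|$ with probability at least $1-e^{-k/8}$.

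**Polynomial Systems.**

**Fact 2.3** (Milnor, 1964; Renegar, 1992). Let $S\subseteq[-1,1]^s$ be defined by $O(s)$ polynomial equations and weak inequalities of degree at most $D\ge2$. Then $S$ has at most $(sD)^{O(s)}$ connected components. For $0<\beta<1/2$, in $(sD)^{O(s)}\log(1/\beta)$ operations one can list points within distance $\beta$ of $S$, including one within distance $\beta$ of each component.

**Normalization.** Set $L=\log(1/\epsilon)+C_0$ for a large absolute constant $C_0$. We use freely that $L$ is large. The time allowed by Theorem 1.2 is $L^{O(L)}$.

**Lemma 2.4.** *For Theorems 1.2 and 1.3, it suffices to achieve error $O(e^{-L})$ on equal-weight instances in which $d\le n\le e^{3L}$, the origin is a center, and every $|m_i|\le B:=e^{7L}$. The reduction takes time $O(nd)+d\,e^{O(L)}$ and succeeds with probability at least $0.99$.*

We call these instances *normalized*.

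## 3 Dimensionality Reduction for Superlevel Sets

Define the free energy $\mathcal E(q)=\mathrm{KL}(q\|w)+\frac12\mathrm{Var}(q)$. For a linear map $\Pi$, let
$$\Theta_\Pi(q,z)=\mathcal E(q)+\tfrac12|z-\Pi\mu(q)|^2,\qquad F_\Pi(z)=\min_q\Theta_\Pi(q,z).$$
By (1), $F_I=F$. If the variance in $\mathcal E$ were measured after projection, $e^{-F_\Pi}$ would be the ordinary sketched KDE. Measuring it before projection removes the error entirely.

**Theorem 3.1.** *Let $n\ge2$ and $L\ge1$ be arbitrary, and let $\Pi$ be a sketching matrix with $k\ge10^4L\log(2n)$ rows. With probability at least $0.99$ the following hold.*

1. *For every $z$, the function $\Theta_\Pi(\cdot,z)$ is strictly convex on the polytope $K_z=\{q:\mathbb E_q|z-\Pi m|^2\le18L\}$, and it exceeds $L$ outside $K_z$. Thus it has a unique minimizer $q(z)$ whenever $F_\Pi(z)\le L$.*
2. *For every $t\le L$, the map $z\mapsto\mu(q(z))$ is a homotopy equivalence from $\{F_\Pi\le t\}$ to $\{F\le t\}$.*

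The same map works at all levels, so it induces an isomorphism of persistence modules on $t\le L$. Part 1 lets us evaluate $F_\Pi$ at these levels by convex programming. For a normalized instance $k=O(L^2)$, and Theorem 1.3 follows by triangulating the sketch space (Appendix A.2).

## 4 Recovering Critical Points in High Dimensions

Searching $O(L^2)$ dimensions is too slow for Theorem 1.2. To reach $O(L)$, we ask the sketch to behave well at only one unknown point. From now on the instance is normalized. Set
$$R=2\sqrt L,\qquad r=L^{-6},\qquad k=\lceil264^2L\rceil,$$
and define the set of nearly critical points
$$\mathcal C=\{x:F(x)\le L,\ |\nabla F(x)|\le r\}.$$

**Lemma 4.1.** *Fix $x$ with $F(x)\le L$. With probability at least $3/4$ over $\Pi$, every probability vector $q$ satisfies*
$$4|u|\min\{|u|,R\}\le\mathrm{KL}(q\|p_x)+4|\Pi u|^2$$
*whenever $u=\mu(q)-T(x)$ has $|u|\ge r$.*

Ordinary mean-shift is repelled by saddle points. Algorithm 1 multiplies its weights by a factor computed in the sketch. This makes the iteration approach $x$, whatever the index of the Hessian at $x$.

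> **Algorithm 1: Sketched Mean-Shift**
>
> 1. Draw a sketching matrix $\Pi$. If a column has norm greater than $3$, stop.
> 2. For each center $m_i$, form a grid that is an $r$-net of the ball of radius $3R$ about $\Pi m_i$.
> 3. For each $i$ and each point $z$ of its grid, set $y=m_i$ and repeat the following $\lceil\log_4(R/r)\rceil$ times. Then output $y$.
>    - Let $\theta\in\mathbb R^k$ minimize $\log\sum_jp_{y,j}\,e^{\langle\theta,\Pi m_j-z\rangle}+|\theta|^2/16$.
>    - Let $q_j\propto p_{y,j}\,e^{\langle\theta,\Pi m_j\rangle}$. Replace $y$ by $\mu(q)$, computed to within distance $r$.

**Theorem 4.2.** *Algorithm 1 runs in time $L^{O(L)}$. For each fixed $x\in\mathcal C$, with probability at least $1/2$ it outputs a point within distance $5r$ of $x$.*

This guarantee also bounds the packing number of $\mathcal C$, so a few repetitions cover the whole set.

**Corollary 4.3.** *In time $L^{O(L)}$ we can compute a list $Y$ such that, with probability at least $0.99$, every point of $\mathcal C$ is within distance $16r$ of $Y$.*

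## 5 Solving the Low-Dimensional Problem

The list $Y$ has resolution $1/\mathrm{poly}(L)$, while we need accuracy $e^{-L}$. A grid that fine would have $e^{\Theta(L^2)}$ points. Instead we solve a polynomial system in $O(L)$ variables near each point of $Y$.

### 5.1 Finding All Critical Points

To remove degeneracies, draw $v\sim N(0,\sigma^2I)$ independently of $Y$, and put
$$G(x)=F(x)-\langle v,x\rangle,\qquad\sigma=\frac{e^{-L}}{10\sqrt d\,(B+1)}.$$
We need derivative bounds that do not depend on $d$.

**Lemma 5.1.** *If $F(x)\le2L$, then $T$ extends holomorphically to the complex ball of radius $1/L$ about $x$. On that ball $|T'|\le L^2$ and $T'$ is $L^3$-Lipschitz. In particular, on the real ball $|\nabla^2G|\le L^2$ and $\nabla^2G$ is $L^3$-Lipschitz.*

By (2), $T'$ has only $O(L)$ large eigenvalues. The other directions can be eliminated. Set $a=1/(8L^3)$ and $D=\lceil L^2\rceil$, and write $P_V$ for the orthogonal projection onto $V$.

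**Lemma 5.2.** *Suppose $F(x_0)\le2L$ and $|\nabla F(x_0)|\le a/8$. Let $V$ be spanned by the eigenvectors of $T'(x_0)$ with eigenvalue above $1/4$, and let $W=V^\perp$. Then $\dim V\le16L$.*

*If $|P_Wv|\le a/8$, there are smooth maps $X$ and $\Phi$ from $\{\xi\in V:|\xi|\le a/8\}$ to $\mathbb R^d$ and $V$ respectively, and a polynomial map $Q:V\to V$ of degree at most $D$. All three depend on $v$ only through $P_Wv$, and:*

1. *$\nabla G(X(\xi))=\Phi(\xi)-P_Vv$. Also $|X(\xi)-x_0|\le2a$, $|X'(\xi)|\le2$ and $|P_WT'(X(\xi))|\le1/2$.*
2. *If $|x-x_0|\le a/8$ and $\xi=P_V(x-x_0)$, then $|x-X(\xi)|\le2|\nabla G(x)|$.*
3. *Both $|\Phi-Q|$ and $|\Phi'-Q'|$ are at most $2^{-D/2}$.*

*In time $L^{O(L)}$ we can compute $Q$, and we can evaluate $X$ to within $2^{-D}$.*

A random right-hand side makes such a polynomial system well conditioned.

**Lemma 5.3.** *Let $Q:\mathbb R^s\to\mathbb R^s$ be a polynomial map of degree at most $D$, let $u\sim N(0,\sigma^2I_s)$, and let $\tau>0$. The probability that some $\xi\in[-1,1]^s$ has both $|Q(\xi)-u|\le\tau$ and $s_{\min}(Q'(\xi))\le\tau$ is at most $(sD)^{O(s)}\tau/\sigma$.*

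**Theorem 5.4.** *Let $\Omega=\{G\le L-1\}$ and $\delta=L^{-CL}$, for a sufficiently large absolute constant $C$. There is an algorithm running in time $L^{O(L)}$ such that, with probability at least $0.97$:*

1. *$G\ge-1$, its sublevel sets are compact, $\Omega\subseteq\{F\le L\}$, and $\sup|e^{-G}-f|\le2e^{-L}$.*
2. *Every $x\in\Omega$ with $|\nabla G(x)|\le\delta$ has $s_{\min}(\nabla^2G(x))\ge\delta$.*
3. *For some set of critical points of $G$ in $\Omega$ that includes all those with $G\le L-2$, the algorithm lists one point $\hat c$ within distance $\delta^{10}$ of each member $c$.*

### 5.2 Connecting the Critical Points

Components of the sublevel sets of $G$ merge only at saddles of index one. We descend from both sides of each such saddle. This can be done with small steps, since $\mathrm{poly}(1/\delta)=L^{O(L)}$.

> **Algorithm 2: Cluster Tree**
>
> The procedure $\mathrm{Descend}(x)$ repeatedly applies the first applicable rule.
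> - If $|\nabla G(x)|>\delta^4$, move to $x-\nabla G(x)=T(x)+v$.
> - If $\nabla^2G(x)$ has a negative eigenvalue, take a corresponding unit eigenvector $u$ with $\langle\nabla G(x),u\rangle\le0$, and move to $x+\delta^2u$.
> - Return the listed point nearest to $x$.
>
> The tree is built as follows.
> 1. For each listed $\hat c$ with positive definite Hessian, create a leaf of height $e^{-G(\hat c)}$. Add a dummy leaf of height $0$.
> 2. Consider each listed $\hat c$ with $G(\hat c)\le L-5/2$ whose Hessian has exactly one negative eigenvalue, with unit eigenvector $u$. Join the leaves $\mathrm{Descend}(\hat c\pm\delta^2u)$ by an edge of height $e^{-G(\hat c)}$.
> 3. Merge along the edges in decreasing order of height. Merge what remains at height $0$.
> 4. Set $\ell(x)=\mathrm{Descend}(x)$ if $G(x)\le L-3$. Otherwise $\ell(x)$ is the dummy leaf.

**Theorem 5.5.** *On the event of Theorem 5.4, Algorithm 2 returns an $O(e^{-L})$-approximate cluster tree for $f$. Building the tree and evaluating $\ell$ each take time $L^{O(L)}$.*

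Together with Lemma 2.4 and Theorem 5.4, this proves Theorem 1.2.

## 6 Hardness Results

Products of planar examples were used by Edelsbrunner et al. (2013) to create many modes. We use a product in which the valleys stay deep enough to survive sampling.

**Proof of Lemma 1.4.** Let $s=\lfloor\frac13\log\frac1{5\epsilon}\rfloor$ and $K=\lceil\sqrt s\rceil$. Let $\nu$ be the distribution on the circle of radius $2$ with angular density $(1+\cos K\phi)/2\pi$. In polar coordinates $x=(\rho,\theta)$,
$$g(x):=\mathbb E_{m\sim\nu}e^{-|x-m|^2/2}=A_0(\rho)+A_K(\rho)\cos K\theta,\qquad A_j(\rho)=e^{-(\rho^2+4)/2}\sum_{i\ge0}\frac{\rho^{2i+j}}{i!\,(i+j)!}.$$
Since $A_0(\rho)=e^{-2}(1+\rho^2/2+O(\rho^4))$, its maximum $A^*\ge e^{-2}$ is attained at an absolute constant $\rho^*>0$. Hence $g^*:=\max g\ge A^*+A_K(\rho^*)$. For large $s$, we have $A_K(\rho^*)\ge e^{-O(K\log K)}\ge e^{-s}$.

On the $K$ rays where $\cos K\theta=-1$ we have $g\le A^*$. These rays cut the plane into $K$ sectors, and by symmetry each sector contains a maximizer of $g$. Choose one in each. This gives $K^s$ maximizers of $g^{\otimes s}$ on $\mathbb R^{2s}$. A path between two of them meets a ray in some factor. There $g^{\otimes s}$ lies below its maximum by at least
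$$(g^*-A^*)(g^*)^{s-1}\ge e^{-3s}\ge5\epsilon.$$

By Fact 2.1 applied to $\nu^{\otimes s}$, some KDE $f$ on $\lceil\epsilon^{-2}\rceil$ points is uniformly within $\epsilon$ of $g^{\otimes s}$. Any two of the chosen points satisfy $\mathrm{mh}_f(x,y)\le\min\{f(x),f(y)\}-3\epsilon$.

Definition 1.1 for the pair $(x,x)$ shows that the leaf $\ell(x)$ has height at least $f(x)-\epsilon$. If $\ell(x)=\ell(y)$, the estimate for $(x,y)$ would therefore be too large by at least $2\epsilon$. So there are at least $K^s\ge s^{s/2}$ leaves. ∎

This bound concerns the size of the full tree. It does not exclude a faster algorithm for the tree restricted to the $n$ centers. We also do not know whether Theorem 1.3 can be brought down to the running time of Theorem 1.2, or whether our results extend to the other kernels of Luo et al. (2023).

## A Additional Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.4.** If $\sup|f-g|\le\eta$, then the merge heights of $f$ and $g$ differ by at most $\eta$, and their persistence modules are $\eta$-interleaved. An approximate tree or barcode for one therefore serves for the other, with additional error at most $2\eta$.

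First replace $f$ by the KDE of $n=\lceil10^4e^{2L}\rceil$ centers sampled from $w$. By Fact 2.1 and Markov's inequality, this changes $f$ by at most $e^{-L}$ with probability at least $0.99$.

Next let $U_1,U_2,\dots$ be the components of the union of the closed balls of radius $\sqrt{2L}$ about the centers. Let $f_j$ be the sum of the terms of $f$ whose centers lie in $U_j$. We have $f_j\le e^{-L}$ outside $U_j$, and $0\le f-f_j\le e^{-L}$ on $U_j$. Outside all the $U_j$ we have $f\le e^{-L}$. So $f$ is uniformly within $e^{-L}$ of $\max\{e^{-L},f_1,f_2,\dots\}$.

Above height $e^{-L}$, the superlevel sets of this maximum are disjoint unions of those of the $f_j$. At lower heights they are all of $\mathbb R^d$. We may therefore translate the $U_j$ separately, keeping them disjoint, at a cost of $O(e^{-L})$. A query in $U_j$ is translated with it. Any other query has $f\le e^{-L}$ and may receive any label. Each $U_j$ has diameter $O(n\sqrt L)$, so they fit along a line in a region of diameter $O(n^2\sqrt L)\le B$.

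Finally, move the origin to a center, and let $P$ project onto the span of the centers. Since $f(x)=f(Px)e^{-|x-Px|^2/2}$, each superlevel set deformation retracts onto its intersection with the span. Also $\mathrm{mh}_f(x,y)=\min\{f(x),f(y),\mathrm{mh}_f(Px,Py)\}$. We can thus work in the span and give $x$ the label of $Px$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Let $\kappa=\sqrt{72L}$. For each $j$, let $U_j$ be the set of unit vectors in
$$\kappa\cdot\mathrm{conv}\Big\{\pm\frac{m_i-m_j}{|m_i-m_j|}:m_i\ne m_j\Big\}.$$
Then $\omega(U_j)\le\kappa\sqrt{2\log(2n)}\le\sqrt k/8$. By Fact 2.2 and a union bound, with probability at least $0.99$ we have $|\Pi u|\ge1$ on every $U_j$, and
$$|m_i-m_j|\le|\Pi m_i-\Pi m_j|\le3|m_i-m_j|\quad\text{for all }i,j.\tag{3}$$

*Part 1.* Variance is half the expected squared distance between two independent samples. So (3) shows that the variance of $\Pi m$ under $q$ lies between $\mathrm{Var}(q)$ and $9\,\mathrm{Var}(q)$. Consequently
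$$\mathrm{Var}(q)\le\mathbb E_q|z-\Pi m|^2\le|z-\Pi\mu(q)|^2+9\,\mathrm{Var}(q)\le18\,\Theta_\Pi(q,z).$$
Thus $\Theta_\Pi>L$ outside $K_z$, and $\mathrm{Var}(q)\le18L$ on $K_z$.

Let $q$ be an interior point of a segment in $K_z$ with direction $\alpha\ne0$. Then $\sum_i\alpha_i=0$, and $\alpha_i=0$ wherever $q_i=0$. Put $u=\sum_i\alpha_im_i$ and $\chi=\sum_{q_i>0}\alpha_i^2/q_i$. The second derivative of $\Theta_\Pi(\cdot,z)$ along the segment is
$$\chi-|u|^2+|\Pi u|^2.\tag{4}$$

The average of $\mathbb E_q|m-m_j|^2$ over $j\sim q$ is $2\,\mathrm{Var}(q)$. Choose $j$ for which it is at most $36L$. By Cauchy–Schwarz, $N=\sum_i|\alpha_i||m_i-m_j|$ satisfies $N^2\le36L\chi$.

Note that $u=\sum_i\alpha_i(m_i-m_j)$. If $|u|>N/\kappa$, then $u/|u|\in U_j$, so $|\Pi u|\ge|u|$. Otherwise $|u|^2\le\chi/2$. In both cases (4) is at least $\chi/2>0$.

*Part 2.* Let $Z_t=\{(q,z):\Theta_\Pi(q,z)\le t\}$. Moving $z$ linearly to $\Pi\mu(q)$ is a deformation retraction of $Z_t$ onto the graph of $q\mapsto\Pi\mu(q)$ over $\{\mathcal E\le t\}$.

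The minimizer $q(z)$ is continuous on $\{F_\Pi\le L\}$, by uniqueness and compactness of the simplex. By Part 1, moving $q$ linearly to $q(z)$ stays in $Z_t$. This is a deformation retraction of $Z_t$ onto the graph of $q(\cdot)$ over $\{F_\Pi\le t\}$.

It follows that $z\mapsto q(z)$ and $q\mapsto\Pi\mu(q)$ are homotopy equivalences between $\{F_\Pi\le t\}$ and $\{\mathcal E\le t\}$.

The same argument applies with $I$ in place of $\Pi$, because (4) then equals $\chi$ on the whole simplex. So $\mu:\{\mathcal E\le t\}\to\{F\le t\}$ is a homotopy equivalence. (This case is a variant of Theorem A of Carlsson and Carlsson, 2023.) Composing the two equivalences finishes the proof. ∎

**Proof of Theorem 1.3.** Normalize the instance and apply Theorem 3.1 with $k=O(L^2)$. Let $g=\max\{e^{-F_\Pi},e^{-L}\}$. Since $\mathcal E\ge0$, the function
$$e^{-F_\Pi(z)}=\max_qe^{-\mathcal E(q)}e^{-|z-\Pi\mu(q)|^2/2}$$
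is $1$-Lipschitz, and so is $g$.

By Part 1, evaluating $g(z)$ amounts to minimizing a convex function over $K_z$, which has $O(n^2)$ explicit vertices. The ellipsoid method does this to accuracy $e^{-L}$ in time $e^{O(L)}$.

If $F_\Pi(z)\le L$, then $K_z\neq\emptyset$, so $z$ is within $\sqrt{18L}$ of some $\Pi m_i$. By (3), all such $z$ lie in a cube of side $e^{O(L)}$. The persistence modules of $g$ on this cube and of $\max\{f,e^{-L}\}$ on $\mathbb R^d$ are isomorphic. Above height $e^{-L}$ this is Part 2, and at lower heights both superlevel sets are contractible.

The standard grid triangulation of the cube with mesh $e^{-L}$ has $e^{O(kL)}k^{O(k)}=e^{O(L^3)}$ simplices. Interpolating the computed vertex values gives a piecewise linear function within $2e^{-L}$ of $g$. Matrix reduction computes its barcodes in time polynomial in the number of simplices. ∎

### A.3 Proofs for Section 4

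**Proof of Lemma 4.1.** Write $p=p_x$ and $b=T(x)$. Let $s$ range over $R/2,R/4,\dots$, ending with the first value at most $r$. There are $O(\log L)$ such scales. Define
$$U_s=\{u/|u|:\ u=\mu(q)-b,\ \ s\le|u|\le2s,\ \ \mathrm{KL}(q\|p)\le16s^2\}.$$
Put $\lambda=s/R$ and $\psi(g)=\log\mathbb E_pe^{\lambda\langle g,m-b\rangle}$. Jensen's inequality gives $\psi\ge0$. By (1), $\lambda\langle g,u\rangle\le\mathrm{KL}(q\|p)+\psi(g)$.

Since $\mathbb E_g\langle g,x-b\rangle=0$, Jensen's inequality and (2) give
$$\mathbb E_g\psi(g)=\mathbb E_g\log\mathbb E_pe^{\lambda\langle g,m-x\rangle}\le\log\mathbb E_pe^{\lambda^2|m-x|^2/2}\le\lambda^2L.$$
Therefore
$$\omega(U_s)\le\frac{16s^2+\lambda^2L}{\lambda s}=16R+\frac LR\le33\sqrt L\le\frac{\sqrt k}8.$$
By Fact 2.2, with probability at least $3/4$ the matrix $\Pi$ shrinks no vector in any $U_s$.

Suppose $r\le|u|\le R$, and choose a scale with $s\le|u|\le2s$. Either $\mathrm{KL}(q\|p)>16s^2\ge4|u|^2$, or $|\Pi u|\ge|u|$. Both give the claim.

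If $|u|>R$, let $t=R/|u|$ and apply the previous case to $(1-t)p+tq$. Convexity of $\mathrm{KL}$ gives $4R^2\le t\,\mathrm{KL}(q\|p)+4t^2|\Pi u|^2$. Divide by $t$ and use $t\le1$. ∎

**Proof of Theorem 4.2.** Each grid has $O(R\sqrt k/r)^k=L^{O(L)}$ points. The objective for $\theta$ is $\frac18$-strongly convex and $e^{O(L)}$-smooth, and its gradient at $0$ has norm $e^{O(L)}$. The map $\theta\mapsto\mu(q)$ is $e^{O(L)}$-Lipschitz. So gradient descent performs each update in time $e^{O(L)}$.

Fix $x\in\mathcal C$ and let $b=T(x)$, so $|x-b|\le r$. Since $f(x)\ge e^{-L}$, some center has $|m_i-x|\le\sqrt{2L}$, and hence $|m_i-b|\le R$. By Fact 2.2 and Lemma 4.1, the following hold together with probability at least $1/2$: the algorithm passes Step 1, the conclusion of Lemma 4.1 holds, and $|\Pi(m_i-b)|\le3R$. Some point $z$ in the grid of $m_i$ then has $\zeta=z-\Pi b$ of norm at most $r$.

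Consider an update for this $z$, starting from a point $y$ with $|y-b|\le R$. Put $u=\mu(q)-b$. The optimality condition for $\theta$ is $\theta=8(\zeta-\Pi u)$. Also $q_j\propto p_{x,j}\,e^{\langle y-x+\Pi^\top\theta,\,m_j\rangle}$. Hence
$$\mathrm{KL}(q\|p_x)+\mathrm{KL}(p_x\|q)=\langle y-x,u\rangle+8\langle\zeta-\Pi u,\Pi u\rangle\le|y-x||u|+4r^2-4|\Pi u|^2.$$
If $|u|\ge r$, Lemma 4.1 now gives
$$4|u|\min\{|u|,R\}\le(|y-b|+r)|u|+4r^2\le(|y-b|+5r)|u|.$$
Since $(|y-b|+5r)/4<R$, we conclude that $|u|\le(|y-b|+5r)/4$. This also holds when $|u|<r$.

Allowing for the computational error $r$, the next iterate is within $(|y-b|+9r)/4\le R$ of $b$. By induction, the distance to $b$ after $j$ updates is at most $4^{-j}R+3r$. The output is therefore within $4r$ of $b$ and within $5r$ of $x$. ∎

**Proof of Corollary 4.3.** Let $N=L^{O(L)}$ bound the number of outputs of one run. Let $\mathcal C'$ be a maximal subset of the bounded set $\mathcal C$ with pairwise distances at least $11r$. Each output is within $5r$ of at most one point of $\mathcal C'$. Taking expectations in Theorem 4.2 gives $|\mathcal C'|\le2N$.

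Let $Y$ collect the outputs of $\lceil\log_2(200N)\rceil$ independent runs. By a union bound, with probability at least $0.99$ every point of $\mathcal C'$ is within $5r$ of $Y$. Maximality of $\mathcal C'$ gives the claim. ∎

### A.4 Proofs for Section 5

**Proof of Lemma 5.1.** Let $Z=m-x$ with $m\sim p_x$. For real $h$,
$$T(x+h)-x=\frac{\mathbb E[Ze^{h^\top Z}]}{\mathbb E[e^{h^\top Z}]}.$$
Now let $h$ be complex with $|h|\le3/L$. From $2|h||Z|\le|Z|^2/(32L)+32L|h|^2$ and (2),
$$\mathbb Ee^{2|h||Z|}\le e^{1/8+288/L}\le3/2.$$
The denominator is within $\mathbb Ee^{|h||Z|}-1\le1/2$ of $1$. By Cauchy–Schwarz and (2), the numerator has norm at most $\sqrt{6L}$. So the quotient is holomorphic and bounded by $L$.

Cauchy's estimate along complex lines gives $|T'|\le L^2$ for $|h|\le2/L$. A second application gives $|T''|\le L^3$ for $|h|\le1/L$. At real points $T'\succeq0$, so $|I-T'|\le L^2$. ∎

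**Proof of Lemma 5.2.** By (2), $\operatorname{tr}T'(x_0)\le4L$, so $\dim V\le16L$. Since $|P_WT'(x_0)|\le1/4$, Lemma 5.1 gives $|P_WT'|\le1/2$ on the complex ball of radius $2a$ about $x_0$.

For $\xi$ and $\eta$ in the complexifications of $V$ and $W$, with $|\xi|\le a/2$ and $|\eta|\le a$, define
$$\Gamma_\xi(\eta)=P_W\big(T(x_0+\xi+\eta)-x_0+v\big).$$
This map is $\frac12$-Lipschitz in $\xi+\eta$, and $|\Gamma_0(0)|\le a/4$. Hence $|\Gamma_\xi(\eta)|\le a$, and $\Gamma_\xi$ is a contraction of the ball $|\eta|\le a$.

Its iterates $\eta_j(\xi)$, started at $0$, are holomorphic in $\xi$ and lie within $2^{-j}a$ of the fixed point $\eta(\xi)$. So $\eta(\xi)$ is holomorphic, and it is real for real $\xi$. Differentiating the fixed point equation gives $|\eta'|\le\frac12(1+|\eta'|)$, so $|\eta'|\le1$.

Set $X(\xi)=x_0+\xi+\eta(\xi)$ and $\Phi=P_V\nabla F\circ X$. Observe that
$$\eta-\Gamma_\xi(\eta)=P_W\nabla G(x_0+\xi+\eta).$$
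At the fixed point this gives Part 1. Combined with the contraction bound $|\eta-\eta(\xi)|\le2|\eta-\Gamma_\xi(\eta)|$, it gives Part 2.

Define $\Phi_D$ like $\Phi$, with $\eta_D$ in place of $\eta$. On the complex ball $|\xi|\le a/2$, Lemma 5.1 gives $|\Phi_D|\le1$ and $|\Phi-\Phi_D|\le2^{-D}$. Let $Q$ be the Taylor polynomial of $\Phi_D$ of degree $D$ at $0$. By Cauchy's estimate, the homogeneous term of degree $j$ has norm at most $2^{-j}$ for $|\xi|\le a/4$. So $|\Phi-Q|\le2^{1-D}$ there, and $|\Phi'-Q'|\le2^{4-D}/a$ for $|\xi|\le a/8$. This gives Part 3.

Finally, $\eta_D$ and $\Phi_D$ are computed by $e^{O(L)}$ arithmetic operations and exponentials. Performing them on truncated power series, each with at most $(D+1)^{16L}$ coefficients, yields $Q$ in time $L^{O(L)}$. ∎

**Proof of Lemma 5.3.** Let $\gamma$ be the law of $u$ and $\varphi$ its density. Put
$$Z=\{\xi\in[-1,1]^s:s_{\min}(Q'(\xi))\le\tau\},\qquad S_0=Q(Z).$$
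Let $M_{ij}$ be the minor of $Q'$ that omits row $i$ and column $j$. On $Z$, either $Q'$ is singular or its inverse has an entry of magnitude at least $1/(s\tau)$. In both cases $|\det Q'|\le s\tau\sum_{i,j}|M_{ij}|$. By the area formula,
$$\gamma(S_0)\le s\tau\sum_{i,j}\int_{[-1,1]^s}\varphi(Q(\xi))\,|M_{ij}(\xi)|\,d\xi.$$
Up to sign, $M_{ij}$ is the Jacobian determinant of $\xi\mapsto(\xi_j,(Q_l(\xi))_{l\ne i})$. By Bézout's theorem, each value of this map has at most $D^s$ regular preimages. Bound the $i$th factor of $\varphi$ by $1/\sigma$ and apply the area formula to this map. Each integral is then at most $2D^s/\sigma$, so $\gamma(S_0)\le2s^3D^s\tau/\sigma$.

Now thicken one coordinate at a time, setting $S_j=S_{j-1}+[-\tau,\tau]e_j$. The event in the lemma implies $u\in S_s$.

Fix a line parallel to $e_j$. Its intersection with $S_{j-1}$ is the image under $(\xi,y,t)\mapsto Q(\xi)+\tau t$ of the set defined by
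$$\xi\in[-1,1]^s,\quad|y|^2=1,\quad|Q'(\xi)y|^2\le\tau^2,\quad t\in[-1,1]^{j-1}\times\{0\}^{s-j+1},$$
and by the $s-1$ equations that put $Q(\xi)+\tau t$ on the line. By Fact 2.3, the intersection is a union of $(sD)^{O(s)}$ intervals. Thickening one interval adds at most $2\tau/\sigma$ to its Gaussian measure on the line. By Fubini's theorem, $\gamma(S_j)\le\gamma(S_{j-1})+(sD)^{O(s)}\tau/\sigma$. Summing over $j$ proves the lemma. ∎

**Proof of Theorem 5.4.** Compute $Y$ and assume the event of Corollary 4.3. Discard the points of $Y$ that violate the hypotheses on $x_0$ in Lemma 5.2. By Lemma 5.1, a point within $16r$ of $\mathcal C$ has $F\le2L$ and $|\nabla F|\le17L^2r\le a/8$, so it is kept.

*Part 1.* By Markov's inequality, $|v|\le e^{-L}/(B+1)$ with probability at least $0.99$. Every $x$ is within $\sqrt{2F(x)}\le1+F(x)$ of a center. Hence $|G-F|\le e^{-L}(1+F)$, which gives the first three assertions. It also gives $\min\{F,G\}\ge(F-1)/2$, and therefore
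$$|e^{-G}-f|\le e^{-L}(1+F)e^{(1-F)/2}\le2e^{-L}.$$

*Part 2.* For any fixed $C$ we have $2^{-D/2}\le\delta^{20}$ once $L$ is large. Suppose the bound on $|v|$ holds, and that some $x\in\Omega$ and some unit vector $u$ satisfy $|\nabla G(x)|\le\delta$ and $|\nabla^2G(x)u|\le\delta$.

Then $x\in\mathcal C$, so $|x-x_0|\le16r$ for some $x_0\in Y$. Apply Lemma 5.2 at $x_0$ with $\xi=P_V(x-x_0)$. We get $|x-X(\xi)|\le2\delta$. Writing $H=\nabla^2G(X(\xi))$, Lemma 5.1 gives
$$|\Phi(\xi)-P_Vv|\le3L^2\delta,\qquad|Hu|\le3L^3\delta.$$
From $u=Hu+T'(X(\xi))u$ we get $|P_Wu|\le3/4$. So $|P_Vu|\ge1/2$, and in particular $V\ne\{0\}$.

Differentiating the identity in Lemma 5.2(1) gives $HX'=\Phi'$. Hence $\Phi'^\top P_Vu=X'^\top Hu$, which has norm at most $6L^3\delta$. Thus $s_{\min}(\Phi'(\xi))\le12L^3\delta$. By Lemma 5.2(3),
$$|Q(\xi)-P_Vv|\le L^4\delta,\qquad s_{\min}(Q'(\xi))\le L^4\delta.\tag{5}$$

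Fix $x_0$, and condition only on $Y$ and on a value of $P_Wv$ of norm at most $a/8$. Then $Q$ is fixed and $P_Vv$ is $N(0,\sigma^2I_V)$. By Lemma 5.3, (5) has a solution with $|\xi|\le1$ with probability at most $L^{O(L)}\delta/\sigma$. The implied constant does not depend on $C$. Since $|Y|/\sigma=L^{O(L)}$, a large enough $C$ makes the union bound over $Y$ at most $0.01$.

*Two consequences.* Let $x\in\Omega$ have $|\nabla G(x)|\le\delta$. On the ball of radius $\delta^2$ about $x$, the Hessian differs from $\nabla^2G(x)$ by at most $L^3\delta^2\le\delta/4$. Therefore:

- **(A)** On that ball, $|\nabla G(y)-\nabla G(x)|\ge\delta|y-x|/2$. In particular, critical points in $\Omega$ are more than $\delta^2$ apart.
- **(B)** If $|\nabla G(x)|\le\delta^4$, there is a critical point within $2|\nabla G(x)|/\delta$ of $x$. Indeed, $y\mapsto y-\nabla^2G(x)^{-1}\nabla G(y)$ is $\frac12$-Lipschitz on the ball and moves $x$ by at most $|\nabla G(x)|/\delta\le\delta^3$.

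*Part 3.* For each $x_0\in Y$, apply Fact 2.3 with $\beta=\delta^{14}$ to
$$S=\{\xi\in V:|\xi|\le a/16,\ |Q(\xi)-P_Vv|\le\delta^{14}\}.$$
If $V=\{0\}$, just take $\xi=0$. Evaluate $X$ to within $2^{-D}$ at each returned point, and keep the results $y$ with $G(y)\le L-3/2$. This takes time $L^{O(L)}$ in total.

On $X(S)$ we have $|\nabla G|\le2\delta^{14}$. Each kept $y$ is within $3\delta^{14}$ of $X(S)$, so $|\nabla G(y)|\le\delta^{13}$. By (B), it is within $2\delta^{12}$ of a critical point, and that point lies in $\Omega$.

Conversely, let $c$ be a critical point with $G(c)\le L-2$. Then $c\in\mathcal C$. By Lemma 5.2(2), $c=X(\xi)$ for some $x_0\in Y$ and some $\xi$ with $|\xi|\le16r$. This $\xi$ lies in $S$. The image under $X$ of its component is a connected set that contains $c$ and on which $|\nabla G|\le2\delta^{14}$. By (A), this set misses the annulus $4\delta^{13}<|y-c|\le\delta^2$, so it lies within $4\delta^{13}$ of $c$. Thus some result is within $\delta^{12}$ of $c$, and it is kept.

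By (A), two kept points represent the same critical point exactly when they are within $2\delta^{10}$ of each other. We retain one point from each class. ∎

**Proof of Theorem 5.5.** By Lemma 5.1, the Hessians at $c$ and $\hat c$ differ by at most $L^3\delta^{10}$, so they have the same index. Also $|G(c)-G(\hat c)|\le\delta^{10}$. We identify each listed point with the critical point it represents.

*Descent.* Suppose $G(x)\le L-2$. We claim that $\mathrm{Descend}(x)$ stops after $O(L/\delta^8)$ steps and returns a local minimum joined to $x$ within $\{G\le G(x)\}$.

Under the first rule, $\nabla^2G\preceq I$ shows that $G$ stays at most $G(x)$ along the step and drops by at least $\delta^8/2$. Under the second rule, the eigenvalue is at most $-\delta$ by Theorem 5.4(2). So $G(x+tu)\le G(x)-\delta t^2/4$ for $0\le t\le\delta^2$, and $G$ drops by at least $\delta^5/4$. Since $G\ge-1$, the bound on the number of steps follows.

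When the third rule applies, $\nabla^2G(x)\succeq\delta I$, so $G$ is convex on the ball of radius $\delta^2$ about $x$. By (B), there is a critical point within $2\delta^3$ of $x$. It minimizes $G$ on the ball, and $G\le G(x)$ on the segment joining it to $x$. It is listed, and by (A) its representative is the nearest listed point.

*Edges.* Let $c$ be a saddle used in Step 2, with direction $u$. On the ball of radius $\delta^2$ about $c$ we have $u^\top\nabla^2G\,u\le-\delta/2$. Hence
$$G(c\pm tu)\le G(c)-\delta t^2/4\qquad(0\le t\le\delta^2).$$
In Morse coordinates at $c$, we have $G-G(c)=-y_1^2+y_2^2+\dots+y_d^2$. Since $u$ is a direction of negative curvature, $y_1$ has nonzero derivative along $u$. The two rays therefore leave $c$ through the two different local branches of $\{G<G(c)\}$.

The points $\hat c\pm\delta^2u$ are within $\delta^{10}$ of the ends of these rays, where $G$ is $1$-Lipschitz. So they are joined to the rays within $\{G<G(c)\}$, and they have $G\le G(c)-\delta^5/8$. By the descent claim, the two endpoints of the edge lie in the components of $\{G<G(c)\}$ that contain the two branches. The margin $\delta^5/8$ also ensures that the edge is lower than its endpoints, so the heights in the tree are monotone.

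*Completeness.* Give the edge of $c$ the level $G(c)$. Its endpoints are joined within $\{G\le G(c)\}$. Conversely, we claim that for $t\le L-3$, any two local minima in the same component of $\{G\le t\}$ are joined by edges of level at most $t$.

There are finitely many critical points in $\Omega$, all nondegenerate, so we can induct over the critical values. Between critical values the components do not change. Passing a critical value attaches, up to homotopy, one $j$-cell for each critical point of index $j$ at that value (Milnor, 1963, §3). A $0$-cell creates a component containing one local minimum. A cell with $j\ge2$ has connected boundary and merges nothing. A $1$-cell joins the components containing the two local branches of its saddle. Step 2 treats every such saddle with $G\le L-3$, and supplies an edge between minima in those two components. This proves the claim.

*Error.* Let $g=e^{-G}$. For now use the exact heights $g(c)$, which changes all heights by $O(\delta^{10})$. Let
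$$E(x,y)=\min\{g(x),g(y),\mathrm{ht}(\ell(x),\ell(y))\}.$$
Descents and edges are realized by actual paths, so $E(x,y)\le\mathrm{mh}_g(x,y)$.

If $\mathrm{mh}_g(x,y)>e^{3-L}$, both labels come from descents, so $\mathrm{mh}_g(\ell(x),\ell(y))\ge\mathrm{mh}_g(x,y)$. Completeness then gives $E(x,y)=\mathrm{mh}_g(x,y)$. Otherwise both numbers lie in $[0,e^{3-L}]$.

The tree is thus $O(e^{-L})$-approximate for $g$. By Theorem 5.4(1), it is also $O(e^{-L})$-approximate for $f$. The algorithm performs $L^{O(L)}$ descents, each in time $L^{O(L)}$. ∎
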